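\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\newcommand{\off}[1]{\|#1\|_{1,\mathrm{off}}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rb}{R^{\natural}}

\title{\textbf{Three consistency thresholds\\ for the algebraic covariance estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimators ALCE and UNALCE of Farn\`e and Montanari split a covariance matrix into a low rank and a sparse component by least squares under nuclear norm and $l_1$ penalties. Their theory delivers three properties together: convergence, the right rank and the right sign pattern. We ask whether these properties are also lost together as the sparse component fills up, and we prove that they are not. We consider a uniformly random $r$-dimensional factor space in $\mathbb R^p$ and all sparsity patterns with at most $d$ off-diagonal non-zeros per row. If $r=p^{\beta}$ with $0<\beta<1/3$, the sign pattern is lost at $d\sim p/r$. For non-critical ratios between the two penalties, the rank is lost at $d\sim p/\sqrt{2\pi r}$. Convergence is lost at twice the latter value. In between, the estimator converges to the truth while it reports false links, and then also false factors, however large the sample is. The first and the last threshold are found with exact constants for all $1\le r\le p^{2/3}/\log p$.
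\end{abstract}

\section{Introduction}

A large covariance matrix is often modelled as
\[
\Sigma^*=L^*+S^*,
\]
where $L^*$ has low rank $r$ and describes common factors, while $S^*$ is sparse. We call the off-diagonal non-zeros of $S^*$ \emph{links}, and we denote by $d$ the maximum number of links per variable. POET \cite{FLM} estimates the two components in turn. LOREC \cite{Luo} estimates them jointly, using the nuclear norm plus $l_1$ penalty of \cite{CSPW,CPW}. Farn\`e and Montanari \cite{FM,FM2} develop the second approach for latent eigenvalues of intermediate size. They call their estimator ALCE, and they call its version with un-shrunk eigenvalues UNALCE.

Their main argument for this approach is \emph{algebraic} consistency, a notion taken from \cite{CPW}. The estimates are not only close to their targets, which is \emph{parametric} consistency, but also have the right rank and the right signs. Theorem 2.1 of \cite{FM} states all these properties under one set of conditions. In particular, the ratio $\gamma$ between the $l_1$ and the nuclear norm thresholds must lie in an interval $[9\xi(T),1/(6\mu(\Omega))]$ defined by two incoherence measures. For regular link graphs this interval is empty unless $d=O(\sqrt{p/r})$.

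For recovery in norm, better conditions are known. Hsu, Kakade and Zhang \cite{HKZ} and Chen et al.\ \cite{CJSC} allow arbitrary patterns with $d\le c/h$, where $h\ge r/p$ is the largest leverage of the factor space. Denser patterns are allowed if they are random \cite{CLMW}. These are sufficient conditions, and they do not compare the different kinds of consistency. Farn\`e \cite{F26} studies a different question, namely whether a factor can be replaced by links of bounded degree.

We ask up to which degree each of the three properties survives. For a generic factor space of dimension $r=p^\beta$, $0<\beta<1/3$, the answer is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Property, for all patterns of degree $d$ & Largest $d$ & Ratio $\gamma$ at that degree\\ \hline
convergence, rank and signs & $p/r$ & $r/p$\\
convergence and rank & $p/\sqrt{2\pi r}$ & $\sqrt{\pi r/2}\,/p$\\
convergence & $2p/\sqrt{2\pi r}$ & $\sqrt{\pi r/2}\,/p$\\ \hline
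\end{tabular}
\end{center}
All entries are asymptotically exact. In the second line, $\gamma$ ranges over fixed multiples, larger than one, of the value shown. Thus the order $p/r$ found in the literature is the true limit for algebraic consistency, although the same estimator keeps finding the rank far beyond it. Rank consistency in turn ends earlier than convergence, by a factor of two.

Some of our tools are known. Model selection by a convex penalty is governed by the dual certificate of least norm \cite{ZY,Bach,VPF}, and for the lasso this is known to be more demanding than recovery \cite{TB}. Lemma \ref{cert} adapts that theory. Least squares certificates for matrix decomposition appear in \cite{CSPW,HKZ,CJSC}, entrywise $l_1$ error bounds in \cite{HKZ}, and certificates for an unpenalized diagonal in \cite{SCPW}. Our contribution is to determine exactly when each kind of certificate exists for all patterns.

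Section \ref{main} gives the model and the results, and Section \ref{concl} discusses them. The proofs are in the Appendix.

\section{Algebraic and parametric consistency: the exact ranges}\label{main}

\subsection{The model}

We write $|x|$ for the Euclidean norm. For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_\infty$ for the spectral, Frobenius and maximum norms, $\row M$ for the largest Euclidean norm of a row, and $\off M=\sum_{i\ne j}|M_{ij}|$. The entrywise product is denoted by $\circ$.

\begin{Ass}\label{A1}
The $p\times r$ matrix $B$ has independent $N(0,1)$ entries, and $1\le r\le p^{2/3}/\log p$.
\end{Ass}

For $1\le d<p$, let $\mathcal M(d)$ be the class of pairs $(L^*,S^*)$ such that $L^*\succeq0$ has the same column space as $B$, and $S^*\succ0$ has at most $d$ links per row. The non-zero eigenvalues of $L^*$ are arbitrary, so every degree of spikiness is covered. The links may depend on $B$.

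Let $P$ be the orthogonal projector onto the column space of $B$. Our results are stated in terms of
\begin{equation}\label{gam}
h=\max_iP_{ii},\qquad \gamma_0=\sqrt{\frac{\pi h}{2p}},\qquad
\gamma_1=\max_{i\ne j}\Big(|P_{ij}|+\sqrt{P_{ii}P_{jj}}\Big).
\end{equation}

\subsection{Nuclear norm plus $l_1$ norm heuristics}

Given the sample covariance matrix $\Sigma_n$ and thresholds $\psi>0$, $\rho=\gamma\psi$, ALCE is any solution $(\hat L,\hat S)$ of
\begin{equation}\label{alce}
\min_{L\succeq0,\ S=S'}\ \tfrac12\|L+S-\Sigma_n\|_F^2+\psi\tr L+\rho\off S .
\end{equation}
If the penalty is summed over $i<j$ only, all our values of $\gamma$ must be doubled. Like the algorithm in \cite{FM}, we do not impose $S\succ0$. That constraint is inactive near $S^*$, so by convexity it does not affect consistency.

UNALCE is $(\hat L+\psi\hat P,\ \hat S-\psi\diag\hat P)$, where $\hat P$ projects onto the range of $\hat L$. It has the same rank and links as ALCE, and each component moves by at most $\psi$ in spectral norm. Every statement below about consistency or its failure therefore holds for UNALCE too.

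\begin{Ass}\label{A2}
As $n\to\infty$ with $(L^*,S^*)$ and $\gamma$ fixed, $\sqrt n(\Sigma_n-\Sigma^*)$ is bounded in probability, $\psi\to0$ and $\sqrt n\,\psi\to\infty$.
\end{Ass}

\begin{Def}
ALCE is \emph{parametrically consistent} if $(\hat L,\hat S)\to(L^*,S^*)$ in probability. It is \emph{rank consistent} if in addition $\Pr(\rank\hat L=r)\to1$. It is \emph{algebraically consistent} if, further, $\Pr(\sign\hat S=\sign S^*)\to1$.
\end{Def}

The positive definiteness required in \cite{CPW,FM} is then automatic. Assumptions \ref{A1} and \ref{A2} are in force from now on, and $\varepsilon\in(0,1)$ is fixed. Each result holds on an event, determined by $B$ alone, whose probability tends to one as $p\to\infty$.

\subsection{Algebraic consistency}

\begin{thm}\label{Talg}
\begin{enumerate}
\item[(i)] If $(1+\varepsilon)\gamma_1\le\gamma\le(1-\varepsilon)/d$, ALCE is algebraically consistent at every pair in $\mathcal M(d)$.
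\item[(ii)] If $d\ge(1+\varepsilon)/\gamma_1$, there is a pair in $\mathcal M(d)$ at which no $\gamma>0$ makes ALCE algebraically consistent.
\end{enumerate}
\end{thm}

The failure is caused by the shrinkage of the links. Let $A$ be their sign matrix. The part $\rho PAP$ of the shrinkage bias is absorbed by $\hat L$. For a suitable pattern, one entry of $PAP$ is close to $d\sqrt{P_{ii}P_{jj}}$, and a false link is then needed to offset it. Raising $\rho$ does not help, because this bias grows with $\rho$.

\subsection{Parametric consistency}

\begin{thm}\label{Tpar}
\begin{enumerate}
\item[(i)] If $(1+\varepsilon)\gamma_0\le\gamma\le(1-\varepsilon)/d$, ALCE is parametrically consistent at every pair in $\mathcal M(d)$. Moreover, for every input $\Sigma_n$ and every $\psi>0$,
\begin{equation}\label{l1}
\off{\hat L-L^*}+\off{\hat S-S^*}\le C_\varepsilon\big(\off{\Sigma_n-\Sigma^*}+p^2\rho\big).
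\end{equation}
\item[(ii)] If $\gamma\le(1-\varepsilon)\gamma_0$, parametric consistency fails at every pair in $\mathcal M(d)$. If $\gamma>1/d$, it fails at some pair.
\end{enumerate}
\end{thm}

The exact range of the threshold ratio is therefore $(\gamma_0,1/d)$. Since $\xi(T)\ge\sqrt h$ \cite{CSPW}, the lower end used in \cite{FM} exceeds $\gamma_0$ by a factor of order at least $\sqrt p$. Bound (\ref{l1}) needs no relation between $n$ and $p$. With bounded fourth moments and $\rho\le n^{-1/2}$, the mean absolute off-diagonal error of both components is $O_P(n^{-1/2})$.

\begin{coroll}\label{C1}
Let $d_{\rm alg}$ and $d_{\rm par}$ be the largest degrees for which some $\gamma$ gives algebraic, respectively parametric, consistency on all of $\mathcal M(d)$. Then $d_{\rm alg}\sim1/\gamma_1$ and $d_{\rm par}\sim1/\gamma_0$, and $d_{\rm par}/d_{\rm alg}$ has order $\sqrt{r+\log p}$. In particular,
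\[
\begin{array}{lll}
d_{\rm alg}\sim p/(4\log p),& d_{\rm par}\sim p/\sqrt{\pi\log p}&\text{if } r/\log p\to0,\\[2pt]
d_{\rm alg}\sim p/r,& d_{\rm par}\sim 2p/\sqrt{2\pi r}&\text{if } r/\log p\to\infty.
\end{array}
\]
\end{coroll}

\subsection{Rank consistency}

It remains to see what happens to the number of factors between these two degrees.

\begin{thm}\label{Trank}
Let $r=p^{\beta+o(1)}$ with $0<\beta<1/3$. Let $\gamma=\zeta\sqrt{\pi r/2}\,/p$ with $\zeta>1$ fixed, so that $\gamma\sim\zeta\gamma_0$.
\begin{enumerate}
\item[(i)] If $2\gamma d\le1-\varepsilon$, ALCE is rank consistent at every pair in $\mathcal M(d)$.
\item[(ii)] If $2\gamma d\ge1+\varepsilon$, there is a pair in $\mathcal M(d)$ at which ALCE is parametrically consistent and $\Pr(\rank\hat L>r)\to1$.
\end{enumerate}
\end{thm}

Letting $\zeta$ decrease to one gives the degree $d_{\rm par}/2$. The factor two arises as follows. At these ratios, a fixed fraction of the residuals $\Sigma_n-\hat L-\hat S$ would equal $-\rho$ in the absence of links. A positive link placed at such an entry moves the residual to $+\rho$. A $d$-regular graph of such links creates a residual eigenvalue $2\rho d$, which becomes a false factor once it exceeds $\psi$.

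Both gaps are due to the estimator and not to a lack of identifiability.

\begin{coroll}\label{C2}
In the range of Theorem \ref{Tpar}(i), set to zero the eigenvalues of $\hat L$ and the links of $\hat S$ that are smaller than $\sqrt\psi$ in absolute value. The resulting estimator is algebraically consistent.
\end{coroll}

\section{Conclusions}\label{concl}

As the sparse component becomes denser, ALCE loses first the sign pattern, then the rank, and finally convergence. None of the thresholds depends on the latent eigenvalues. Un-shrinking does not move them, whereas a second thresholding step raises the first two to the third.

The thresholds refer to the worst pattern of a given degree, and typical patterns may behave better. Apart from (\ref{l1}), they concern $n\to\infty$ at each large $p$, and we do not determine the smallest sufficient $n$. The exact rank threshold is proved only for the ranks in Theorem \ref{Trank}, and critical ratios with $\gamma/\gamma_0\to1$ are not covered by that theorem.

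\appendix
\section{Proofs}

Let $Q=I-P$ and $U=B(B'B)^{-1/2}$. The rows of $B$, $U$ and of a $p\times r$ matrix $Z$ are $b_i,u_i,z_i$, written as columns, and $U_J$ consists of the rows with index in $J$. Let $T$ be the space of all matrices $ZU'+UZ'$. A symmetric $X$ is orthogonal to $T$ exactly when $XU=0$.

Let $A$ be the sign matrix of the links of $S^*$, with zero diagonal, and let $\Omega$ be its support together with the diagonal. We write $X_\Omega$ for $X$ with the entries off $\Omega$ set to zero, and $\mathcal S$ for the space of symmetric matrices supported on $\Omega$. Finally,
\[
W=\Sigma_n-\Sigma^*,\quad \Delta_L=\hat L-L^*,\quad\Delta_S=\hat S-S^*,\quad D=\Delta_L+\Delta_S,\quad R_n=(W-D)/\psi .
\]

\subsection{Certificates}

In this subsection $p$ is fixed. A symmetric $R$ is a \emph{certificate} for $(L,S)$ if
\[
R\preceq I,\quad RL=L,\quad\diag R=0,\quad\|R\|_\infty\le\gamma,\quad R_{ij}=\gamma\sign S_{ij}\ \text{ on the links of }S.
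\]
The optimality conditions for (\ref{alce}) say that $R_n$ is a certificate for $(\hat L,\hat S)$. If $S$ has $d+1$ variables with all mutual links positive, testing $R\preceq I$ on their indicator vector shows that
\begin{equation}\label{clique}
\text{a certificate exists only if }\gamma d\le1 .
\end{equation}

Let $R^\circ$ be the symmetric matrix of least Frobenius norm with $RU=U$ and $R_\Omega=\gamma A$. Define $\Rb$ in the same way under the additional constraint $\|R\|_\infty\le\gamma$. Note that $RU=U$ means $R=P+QRQ$.

\begin{Lemma}\label{cert}
Suppose that ALCE is parametrically consistent.
\begin{enumerate}
\item[(a)] The pair $(L^*,S^*)$ has a certificate. In particular, $R^\circ$ and $\Rb$ exist.
\item[(b)] If $\lambda_{\max}(Q\Rb Q)<1$, ALCE is rank consistent. If also $|\Rb_{ij}|<\gamma$ off $\Omega$, it is algebraically consistent.
\item[(c)] If $\lambda_{\max}(Q\Rb Q)>1$ and $\|\Delta_L\|=O(\psi+\|W\|)$, then $\Pr(\rank\hat L>r)\to1$.
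\item[(d)] If $T\cap\mathcal S=\{0\}$ and ALCE is algebraically consistent, then $R^\circ$ is a certificate for $(L^*,S^*)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
It suffices to argue along sequences of realizations on which $W/\psi\to0$, $\Delta_L,\Delta_S\to0$, and the bounded sequence $R_n$ has a limit $R$. This limit is a certificate for $(L^*,S^*)$, which proves (a). Eventually $\rank\hat L\ge r$, and $\hat S$ has the right signs on $\Omega$. Whenever $\rank\hat L=r$, the Schur complement formula gives
\begin{equation}\label{schur}
Q\Delta_LQ=Q\hat LQ=O(\|\Delta_L\|^2).
\end{equation}

We always have $\ip{\Delta_S}{R_n-\Rb}\ge0$, because $\ip{\hat S}{R_n}=\gamma\off{\hat S}\ge\ip{\hat S}{\Rb}$, and the reverse holds for $S^*$. In case (b), $\Rb\preceq I$, and the same argument with traces gives $\ip{\Delta_L}{R_n-\Rb}\ge0$. In case (c), suppose that $\rank\hat L=r$ along the sequence. Then $\Delta_L/\psi$ is bounded, with limit points in $T$ by (\ref{schur}), so $\ip{\Delta_L/\psi}{R_n-\Rb}\to0$.

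Since $D/\psi\to-R$, both cases give $\ip R{R-\Rb}\le0$. By minimality, $\ip{\Rb}{R-\Rb}\ge0$. Hence $R=\Rb$. In case (c) this contradicts $R\preceq I$. In case (b), $R_n$ eventually has at most $r$ unit eigenvalues, so $\rank\hat L=r$. The strict entrywise inequality forces $\hat S=0$ off $\Omega$.

In case (d), $\Delta_S\in\mathcal S$ and (\ref{schur}) holds. As $T\cap\mathcal S=\{0\}$, we get $\|\Delta_L\|=O(\|D\|+\|\Delta_L\|^2)$, so $\|\Delta_L\|=O(\psi)$. Therefore $R\in T+\mathcal S$. The only solution of the two linear constraints in that space is $R^\circ$.
\end{proof}

\begin{Lemma}\label{stab}
Let $T\cap\mathcal S=\{0\}$. Suppose that, for every symmetric sign matrix $\tilde A$ with the same support as $A$, some symmetric $R$ satisfies
\begin{equation}\label{strict}
RU=U,\quad R_\Omega=\gamma\tilde A,\quad|R_{ij}|\le(1-c)\gamma\ \text{ off }\Omega,\quad-CI\preceq QRQ\preceq(1-c)I,
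\end{equation}
with $c>0$. Then (\ref{l1}) holds with a constant that depends only on $c$ and $C$. Moreover, $\|\Delta_L\|+\|\Delta_S\|=O(\psi+\|W\|)$.
\end{Lemma}

\begin{proof}
Let $x$ and $y$ be the sums of $|(\Delta_L)_{ij}|$ over the links and over the complement of $\Omega$, and let $N=Q\Delta_LQ\succeq0$. The pairs $(\hat L,\hat S)$ and $(L^*,S^*+D)$ have the same fit. Comparing their penalties gives
\[
\tr\Delta_L+\gamma(y-x)\le2\gamma\off D .
\]
Take $R_\pm$ from (\ref{strict}) with $\tilde A=\pm\sign\Delta_L$ on the links, counting zero as positive. Then
\[
\gamma x-(1-c)\gamma y\le\ip{R_+}{\Delta_L}\le\tr\Delta_L-c\tr N .
\]
Hence $c(\tr N+\gamma y)\le2\gamma\off D$. Also,
\[
2\gamma(x-y)\le\ip{R_+-R_-}{\Delta_L}=\ip{R_+-R_-}N\le(C+1)\tr N .
\]
Since $\off D\le\off W+p^2\rho$, bound (\ref{l1}) follows. For the last claim, $N$ and the entries of $\Delta_L-N\in T$ off $\Omega$ are $O(\psi+\|W\|)$, and restriction to the complement of $\Omega$ is injective on $T$.
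\end{proof}

\subsection{The Gaussian loadings}

From now on $p\to\infty$, and statements about $B$ hold with probability tending to one. The positive constants $c,C$ depend at most on $\varepsilon,\zeta,\beta$. All estimates are uniform over the patterns and ratios considered. Put
\[
\kappa=\sqrt{r+\log p},\qquad\theta_i=b_i/|b_i|,\qquad g_{ij}=\sqrt r\,\theta_i'\theta_j .
\]
Assumption \ref{A1} gives $\kappa^3\log\kappa=o(p)$.

A $j\times r$ standard Gaussian matrix has norm above $\sqrt j+\sqrt r+t$ with probability at most $e^{-t^2/2}$. For $j\ge r$, the same bound holds for a singular value below $\sqrt j-\sqrt r-t$ \cite{DS}. A union bound over non-empty sets $J$ gives
\begin{equation}\label{rip}
\|B'B/p-I\|\le C\kappa/\sqrt p,\qquad\|U_J\|^2\le C\{r+|J|\log(ep/|J|)\}/p .
\end{equation}
The two largest $|b_i|$ have order $\kappa$. Therefore
\begin{equation}\label{orders}
P_{ij}=\{b_i'b_j+o(|b_i||b_j|)\}/p,\qquad h\asymp\gamma_1\asymp\kappa^2/p,\qquad\gamma_0\asymp\kappa/p .
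\end{equation}
Let $f_{ij}$ be a given function of $(b_i,\theta_i'b_j)$ with $|f_{ij}|\le1$. Then
\begin{equation}\label{rowconc}
\max_i\Big|\sum_{j\ne i}\{f_{ij}b_j-E(f_{ij}b_j\mid b_i)\}\Big|\le C\kappa\sqrt p .
\end{equation}
Indeed, given $b_i$, the component along $\theta_i$ is a sum of independent sub-Gaussian terms. The orthogonal component is conditionally Gaussian with covariance at most $pI$. For $f_{ij}=\sign g_{ij}$, the conditional mean is $\sqrt{2/\pi}\,\theta_i$.

Fix an integer $k\asymp p/\kappa$ with $k\ge1+1/\gamma_0$. Every set $\Omega$ used in a construction below has at most $k$ entries per row. By (\ref{rip}), there is $\eta\asymp(\log\kappa)/\kappa$ with $\|U_J\|^2\le\eta$ whenever $|J|\le3k$. Put $\tau=\eta/k$, so that $p\tau\asymp\log\kappa$. For every matrix $M$ with $r$ columns,
\begin{equation}\label{few}
\sum_{j\in J}|Mu_j|^2\le\eta\|M\|_F^2\quad(|J|\le3k),\qquad
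\#\{j:|Mu_j|^2>\tau\|M\|_F^2\}<k .
\end{equation}
The second statement follows from the first.

Let $[Z]$ be the matrix $ZU'$ after we delete the entries in $\Omega$ and those with $|z_i'u_j|>\sqrt\tau|z_i|$. At most $2k$ entries are deleted in each row, so
\begin{equation}\label{trunc}
\|ZU'-[Z]\|_F^2\le\eta\|Z\|_F^2 .
\end{equation}
Every $\Delta\in T$ equals $ZU'+UZ'$ with $U'Z$ symmetric. Then $\|\Delta\|_F^2\ge2\|Z\|_F^2$, while $\|\Delta_\Omega\|_F^2\le4\eta\|Z\|_F^2$. Thus $T\cap\mathcal S=\{0\}$.

For a function $f$, let $f[g]$ have off-diagonal entries $f(g_{ij})$ and zero diagonal. Such kernel matrices are studied in \cite{CS}. A crude bound is enough here.

\begin{Lemma}\label{kern}
Let $r\to\infty$ and let $q$ be fixed. If $Ef(g_{12})^6=O(1)$ and $Ef(g_{12})g_{12}^l=0$ for $0\le l<q$, then $\|f[g]\|=O_P(pr^{-q/3}+p^{2/3})$.
\end{Lemma}

\begin{proof}
The integral operator of this kernel on the sphere is scalar on each space of spherical harmonics and vanishes in degrees below $q$. The other spaces have dimension at least $cr^q$, and the Hilbert--Schmidt norm is bounded. So the operator norm is $\lambda=O(r^{-q/2})$, and the $t$-th power has trace $O(\lambda^{t-2})$ for $t\ge2$.

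Expand $E\tr f[g]^6$ in closed walks. Walks on six vertices contribute $O(p^6\lambda^4)$. A walk on five vertices consists of two cycles, of lengths $(3,3)$ or $(2,4)$, with one common vertex. Its expectation factorizes by rotation invariance, so these walks contribute $O(p^5\lambda^2)$. The others contribute $O(p^4)$. Markov's inequality concludes.
\end{proof}

Let $\Theta$ have rows $\theta_i'$. For bounded odd $f$, put $\alpha=Eg_{12}f(g_{12})$ and apply the lemma to $f(t)-\alpha t$ with $q=3$. For $r\to\infty$ this gives
\begin{equation}\label{odd}
\big\|(\sqrt r/p)f[g]-\alpha(r/p)\Theta\Theta'\big\|=o(1).
\end{equation}

\subsection{Proof of Theorem \ref{Talg}}

In part (ii) we may take $d=\lceil(1+\varepsilon)/\gamma_1\rceil$. So in both parts $hd=O(1)$ and $d=o(p)$.

\paragraph{Expansion of $R^\circ$.} For $X\in\mathcal S$ we have
\begin{equation}\label{three}
\|X\|\le\sqrt{d+1}\,\row X,\quad\|PX\|_\infty\le\sqrt{h\eta}\,\row X,\quad\|PXP\|_\infty\le h\|X\|,
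\end{equation}
and also $\row{(PXP)_\Omega}\le\sqrt{h\eta}\,\|X\|$. The map $\mathcal TX=(PX+XP-PXP)_\Omega$ on $\mathcal S$ therefore has norm at most $3\sqrt{h\eta(d+1)}=o(1)$ with respect to $\row\cdot$. Put
\[
X^a=-(\mathrm{id}-\mathcal T)^{-1}P_\Omega,\quad X^b=(\mathrm{id}-\mathcal T)^{-1}A,\quad R^a=P+QX^aQ,\quad R^b=QX^bQ .
\]
Since $(QXQ)_\Omega=X-\mathcal TX$, the matrix $R^a+\gamma R^b$ satisfies the two linear constraints. It lies in $T+\mathcal S$, so it equals $R^\circ$. We have $\row{X^a}\le2\sqrt{h\eta}$ and $\row{X^b-A}=o(\sqrt d)$. By (\ref{three}), for $(i,j)\notin\Omega$,
\begin{equation}\label{exp}
R^a_{ij}=P_{ij}+o(h),\qquad R^b_{ij}=(PAP)_{ij}+o(1),
\end{equation}
and $\|QR^\circ Q\|\le(1+o(1))\gamma d+o(1)$.

\paragraph{Part (i).} We have $|(PAP)_{ij}|\le d\sqrt{P_{ii}P_{jj}}$ and $\gamma d\le1-\varepsilon$. Hence $|R^\circ_{ij}|\le\gamma_1+o(\gamma)$ off $\Omega$. So $R^\circ$ satisfies (\ref{strict}) for every choice of signs, and $\Rb=R^\circ$. Lemmas \ref{stab} and \ref{cert}(b) give the claim.

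\paragraph{Part (ii).} Let $(i,j)$ attain the maximum that defines $\gamma_1$, and fix a small $\delta>0$. Let $G_0$ be the adjacency matrix of a complete graph on $d+1$ indices other than $i,j$. Then $|(PG_0P)_{ij}|\le d\eta h=o(1)$. We construct a graph $G_1$ of degree at most $d$, avoiding these indices and $i,j$, with
\begin{equation}\label{G1}
(PG_1P)_{ij}\ge(1-C\delta)\,d\sqrt{P_{ii}P_{jj}} .
\end{equation}

Put $x=B\theta_i$ and $y=B\theta_j$. By (\ref{rip}), the unit vectors $Pe_i/\sqrt{P_{ii}}$ and $Pe_j/\sqrt{P_{jj}}$ are within $o(1)$ of $x/\sqrt p$ and $y/\sqrt p$. It is thus enough to obtain $x'G_1y\ge(1-C\delta)dp$.

Choose a step function $q$ with finitely many values and $E(\xi-q(\xi))^2\le\delta^2$ for $\xi\sim N(0,1)$. Give an odd index $l$ the label $(q(x_l),q(y_l))$, and an even index $l$ the label $(q(y_l),q(x_l))$. For fixed $i,j$ and given $b_i,b_j$, the pairs $(x_l,y_l)$ with $l\ne i,j$ are i.i.d., with standard normal margins and a law invariant under swapping. By Bernstein's inequality and a union bound over all $(i,j)$, each label is carried by equally many odd and even indices, up to $o(p)$. In the same way, $|x-q(x)|$ and $|y-q(y)|$ are at most $2\delta\sqrt p$. The coordinates $i,j$ are $O(\kappa)$ and do not matter.

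Discard $o(p)$ indices, including those to be avoided, so that for each label the odd and even counts are the same multiple of $d$. Within each label, join odd to even indices by disjoint copies of the complete bipartite graph $K_{d,d}$. Then $G_1q(y)=d\,q(x)$ on the retained indices. Hence $q(x)'G_1q(y)=d\{|q(x)|^2-o(p)\}$. As $\|G_1\|\le d$, this proves (\ref{G1}).

The matrix $R^a$ depends only on the support of $A$. For the support of $G_0+G_1$, choose $\sigma=\pm1$ with $\sigma R^a_{ij}\ge0$. Take $A=G_0+\sigma G_1$, $S^*=(d+1)I+A$ and $L^*=BB'$. If $\gamma d>1$, there is no certificate, by (\ref{clique}). If $\gamma d\le1$, then (\ref{exp}) and (\ref{G1}) give
\[
\sigma R^\circ_{ij}\ge\gamma\big(d|R^a_{ij}|+\sigma R^b_{ij}\big)\ge\gamma\{(1-C\delta)d\gamma_1-o(1)\}>\gamma
\]
for $\delta$ small enough. So $R^\circ$ is not a certificate for any $\gamma$, and Lemma \ref{cert}(d) concludes. \qed

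\subsection{Proof of Theorem \ref{Tpar}}

For part (ii), let $i$ maximize $|b_i|$. A certificate satisfies $b_i=\sum_{j\ne i}R_{ij}b_j$. By (\ref{rowconc}),
\[
|b_i|\le\gamma\sum_{j\ne i}|\theta_i'b_j|=\gamma p\big(\sqrt{2/\pi}+o(1)\big).
\]
Thus $\gamma\ge(1-o(1))\gamma_0$. Together with (\ref{clique}) and Lemma \ref{cert}(a), this proves (ii).

Part (i) needs two lemmas. The first gives an approximate certificate in the absence of links. Put $\omega=\kappa^{1/3}+\kappa^2/\sqrt p$, and note that $\omega^2\eta\to0$.

\begin{Lemma}\label{base}
There is a symmetric $\Phi$ with zero diagonal such that
\[
\|\Phi\|_\infty\le(1+o(1))\gamma_0,\qquad\|\Phi-P\|=o(1),\qquad\row{\Phi U-U}\le C\omega/\sqrt p .
\]
\end{Lemma}

\begin{proof}
Call $i$ typical if $\big||b_i|-\sqrt r\big|\le\kappa^{1/3}$. By Gaussian concentration and Markov's inequality, at most $p\kappa^{-10}$ indices are atypical. For typical $i\ne j$, put
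\[
\Phi_{ij}=b_i'b_j/p\quad\text{if }r\le\kappa^{3/4},\qquad
\Phi_{ij}=\sqrt{\pi r/2}\,\sign(g_{ij})/p\quad\text{otherwise.}
\]
If one or both of $i\ne j$ are atypical, put $\Phi_{ij}=\sqrt{\pi/2}\,v\sign(g_{ij})/p$, where $v$ is the largest norm of an atypical row among $b_i,b_j$. The first claim holds because $\sqrt r\le\max_i|b_i|$, and because the entries of the first kind are $O(\kappa^{3/4}/p)$.

Both $\Phi$ and $P$ have entries $O(\kappa^2/p)$. Their parts outside the typical block therefore have Frobenius norm $O(\kappa^{-3})$. On the typical block, the second claim follows from (\ref{rip}) if $r\le\kappa^{3/4}$. Otherwise it follows from (\ref{odd}) with $\alpha\to\sqrt{2/\pi}$, because $|b_i|/\sqrt r\to1$ uniformly over typical $i$.

Changing the entries in the atypical columns by $O(\kappa^2/p)$ moves a row of $\Phi B$ by $O(\kappa^{-7})$. So we may compute row $i$ as if every $j\ne i$ were typical. By (\ref{rip}) for the linear formula, and by (\ref{rowconc}) for the other two, that row is within $C\omega$ of $b_i$. Multiplying by $(B'B)^{-1/2}$ gives the third claim.
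\end{proof}

The second lemma makes an approximate certificate exact. The idea of truncating and iterating comes from \cite{LV}.

\begin{Lemma}\label{repair}
If $U'Z$ is symmetric, there is a symmetric $X$ with $X_\Omega=0$, $XU=Z$ and
\[
\|X\|_\infty\le C(\log\kappa)^{3/2}\row Z/\sqrt p,\qquad\|QXQ\|\le C\sqrt{p\eta}\,\row Z .
\]
\end{Lemma}

\begin{proof}
Put $H=U'Z$ and $Y=ZU'+UZ'-UHU'$, so that $YU=Z$ and $QYQ=0$. Let $Y_2$ be $UHU'$ after we delete the entries in $\Omega$ and those larger than $\tau\|H\|_F$ in absolute value. By (\ref{few}), the rows with $|Hu_i|^2>\tau\|H\|_F^2$ have total squared norm at most $\eta\|H\|_F^2$. Any other row $i$ loses at most $2k$ entries, of total squared size at most $\eta|Hu_i|^2$. With (\ref{trunc}), the matrix $X_0=[Z]+[Z]'-Y_2$ therefore satisfies
\[
\|QX_0Q\|\le\|Y-X_0\|_F\le4\sqrt\eta\,\|Z\|_F .
\]

Put $a_0=\row Z$ and $f_0=\|Z\|_F/\sqrt p\le a_0$. Define $a_1,f_1$ in the same way for the remainder $Z_1=Z-X_0U=(Y-X_0)U$. The rows of $Z-[Z]U$, $[Z]'U$ and $Y_2U$ have norms at most $\eta a_0$, $\sqrt{p\tau}f_0$ and $p\tau f_0$. Hence
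\[
f_1\le4\sqrt\eta f_0,\qquad a_1\le\eta a_0+2p\tau f_0,\qquad\|X_0\|_\infty\le2\sqrt\tau a_0+\tau\sqrt pf_0 .
\]
Since $U'Z_1$ is symmetric, we can iterate. Then $\sum_tf_t\le2a_0$ and $\sum_ta_t\le Cp\tau a_0$, so $X=\sum_tX_t$ has the required properties.
\end{proof}

By Lemma \ref{stab}, it now suffices to verify (\ref{strict}) for an arbitrary sign matrix $A$ of degree at most $d$. For $\gamma\ge2\gamma_1$ this was done in the previous subsection, so let $\gamma\le2\gamma_1\le C\kappa^2/p$.

Simply overwriting $\Phi$ by $\gamma A$ on the links can cost $2\gamma d$ in spectral norm. To reach $\gamma d$, we treat separately the links that lie on many short cycles and those that do not. Put $\delta=\varepsilon/8$ and $m=\lceil\delta^{-4}\rceil$. Let $G=(|A_{ij}|)$, and let $N(a)$ be the set of neighbours of $a$ in this graph.

\paragraph{Step 1: links on many cycles.} The matrix $K_0=G^3/d^2$ has entries in $[0,1]$ and row sums at most $d$. For any $M$ and any unit vectors $x,y$,
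\[
x'(K_0\circ M)y=d^{-2}\sum_{a,b}G_{ab}\,x_{N(a)}'M_{N(a),N(b)}\,y_{N(b)}\le\max_{|J|,|J'|\le d}\|M_{J,J'}\| ,
\]
because $\|G\|\le d$ and $\sum_a|x_{N(a)}|^2\le d$, and likewise for $y$. The right side is at most $\|M\|$. For $M=\Phi$ it is at most $\eta+\|\Phi-P\|=o(1)$.

Define $K_{ij}=1-(1-K_{0,ij})^m$. The binomial formula gives $\|K\circ\Phi\|\le2^m\|K_0\circ\Phi\|=o(1)$. Also $0\le K_{ij}\le1$, and $K$ has row sums at most $md$.

\paragraph{Step 2: the other links.} The part of $\Phi-K\circ\Phi$ that remains on the links is $E=G\circ(\Phi-K\circ\Phi)$. Since $\|\Phi\|_\infty\le\gamma$ and $\gamma d\le1$,
\[
(E^4)_{ii}\le\gamma^4d^2\sum_jG_{ij}(1-K_{0,ij})^mK_{0,ij}\le\gamma^4d^3/m\le\gamma\delta^4 .
\]
The matrix $F=E^4/\delta^3$ is positive semidefinite. Hence $\|F\|_\infty\le\delta\gamma$ and $\|F_\Omega\|\le2\delta$. The absolute row sums of $F$ are at most $\delta^{-3}$. Since $|t|\le\delta+t^4/\delta^3$ for real $t$, we have $-E-F\preceq\delta I$. Put
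\[
R_1=\Phi-K\circ\Phi-E-F+F_\Omega+\gamma A .
\]
Then $(R_1)_\Omega=\gamma A$ and $\|R_1\|\le C$. Moreover,
\begin{equation}\label{R1}
|R_{1,ij}|\le\Big(\frac1{1+\varepsilon}+\delta+o(1)\Big)\gamma\ \text{ off }\Omega,\qquad
QR_1Q\preceq(1-\varepsilon+3\delta+o(1))I .
\end{equation}

\paragraph{Step 3: exactness.} A row of $R_1-\Phi$ has entries at most $2\gamma$ and absolute sum at most $C$. Up to a constant factor, it is a convex combination of vectors with at most $\lceil1/\gamma\rceil$ non-zeros, each of size at most $\gamma$. By (\ref{rip}),
\[
\row{(R_1-\Phi)U}\le C\sqrt{(r\gamma+\log\kappa)/p}\le C\omega/\sqrt p .
\]
Apply Lemma \ref{repair} to $Z=U-R_1U$. By Lemma \ref{base}, it gives
\[
\|X\|_\infty\le C\omega(\log\kappa)^{3/2}/p=o(\gamma_0),\qquad\|QXQ\|\le C\omega\sqrt\eta=o(1).
\]
By (\ref{R1}), the matrix $R=R_1+X$ satisfies (\ref{strict}) with $c=\varepsilon/4$. \qed

\subsection{Proof of Theorem \ref{Trank}}

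In part (ii) we may assume $\varepsilon\le1/2$ and $d=\lceil(1+\varepsilon)/(2\gamma)\rceil$. So in both parts $\gamma d\le4/5$, and the conclusions of Theorem \ref{Tpar}(i) and Lemma \ref{stab} hold. By Lemma \ref{cert}, it remains to locate $\lambda_{\max}(Q\Rb Q)$.

Below, $\ell$ denotes a power of $\log p$ that may change from line to line. It is negligible against any positive power of $r$. Both $\eta$ and $k/p$ are at most $\ell/\sqrt r$. We write $\clip$ for truncation to $[-\gamma,\gamma]$.

Let $\xi\sim N(0,1)$ and $y=\zeta\sqrt{\pi/2}$. The function $a\mapsto a\Pr(|\xi|\le y/a)$ is continuous, with limits $0$ and $\zeta>1$. Let $a_*$ be a point where it equals one, and put $t_*=y/a_*$. Let $\Lambda=a_*BB'/p\in T$, and let $\Psi$ be $\clip(\Lambda)$ with its diagonal set to zero. We shall prove that
\begin{equation}\label{key}
\big\|Q\Rb Q-Q(\gamma A-\Psi_\Omega)Q\big\|=o(1).
\end{equation}

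\paragraph{Step 1: the reference matrix.} Put $\varrho_i=|b_i|/\sqrt r$. Uniformly over $i\ne j$, we have $\varrho_i=1+O(\ell/\sqrt r)$ and $|g_{ij}|\le\ell$. Thus
\[
\Lambda_{ij}=(\gamma/t_*)\varrho_i\varrho_jg_{ij}=(\gamma/t_*)g_{ij}+O(\ell/p).
\]
Call $(i,j)$ \emph{borderline} if $|g_{ij}|$ is within $\ell/\sqrt r$ of $t_*$. As $g_{12}$ has bounded density, at most $p^2\ell/\sqrt r$ pairs are borderline. A matrix supported on them, with entries $O(\ell/p)$, has Frobenius norm $o(1)$. Up to such a matrix,
\[
\Psi_{ij}=(\gamma/t_*)\varrho_i\varrho_j\,g_{ij}1\{|g_{ij}|\le t_*\}+\gamma\sign(g_{ij})1\{|g_{ij}|>t_*\}\qquad(i\ne j).
\]
Since $\|(r/p)\Theta\Theta'-P\|=o(1)$, (\ref{odd}) gives $\|Q\Psi Q\|=o(1)$.

By Gaussian integration by parts, $pE(\Psi_{ij}b_j\mid b_i)=a_*\Pr(|\xi|\le t_*/\varrho_i)\,b_i$, which is within $\ell$ of $b_i$. So (\ref{rowconc}) gives $\row{\Psi U-U}\le\ell/\sqrt p$. Put
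\[
R_0=\Psi-\Psi_\Omega+\gamma A,\qquad Y=\Rb-R_0,\qquad V=YU=U-R_0U .
\]
The rows of $(\gamma A-\Psi_\Omega)U$ have norm at most $2\gamma\sqrt{d\eta}$. Hence $\row V\le\ell/\sqrt p$. To prove (\ref{key}), we must show that $\|QYQ\|=o(1)$.

For symmetric $\Delta$, let $\mathcal D(\Delta)$ equal $\clip(\Lambda+\Delta)-\clip(\Lambda)$ off $\Omega$ and zero on $\Omega$. The problem that defines $\Rb$ has polyhedral constraints, so Lagrange multipliers exist. They show that, off $\Omega$, the matrix $\Rb$ is the truncation of an element of $T$. That is,
\[
Y=\mathcal D(\Delta^\natural)\quad\text{for some }\Delta^\natural\in T .
\]

\paragraph{Step 2: coercivity.} Call $(i,j)$ \emph{good} if it lies off $\Omega$ and $|g_{ij}|\le t_*/3$. For good pairs $|\Lambda_{ij}|\le\gamma/2$. Put $\varphi(t)=\min(t^2,\gamma|t|)$, which satisfies $\varphi(t+t')\le2\varphi(t)+2t'^2$. Then
\begin{equation}\label{mono}
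\ip{\mathcal D(\Delta)}\Delta\ge\tfrac12\sum_{\rm good}\varphi(\Delta_{ij}).
\end{equation}

Choose $w(t)=(w_0+w_1t^2)1\{|t|\le t_*/3\}$ with $Ew(g_{12})=Eg_{12}^2w(g_{12})=1$. The coefficients stay bounded, because $g_{12}$ tends in law to $\xi$. Lemma \ref{kern} applies to $w-1$ with $q=4$. As $\beta<1/3$, the matrix $\Gamma=w[g]-\mathbf1\mathbf1'$ has norm $o(1/h)$. Also $E\{w(g_{ij})b_jb_j'\mid b_i\}=I$. Bernstein's inequality on a net of the unit sphere, together with (\ref{rip}), gives
\begin{equation}\label{wrow}
\max_i\Big\|\sum_{j\ne i}w(g_{ij})u_ju_j'-I\Big\|=o(1).
\end{equation}
Writing $(z_i'u_j)(u_i'z_j)=\ip{z_i\otimes u_i}{u_j\otimes z_j}$, we obtain
\[
\sum_{i\ne j}w(g_{ij})(z_i'u_j)(u_i'z_j)\ge\tr\{(U'Z)^2\}-\|\Gamma\|\,h\,\|Z\|_F^2 .
\]
With (\ref{wrow}), this shows that
\begin{equation}\label{wall}
\sum_{i\ne j}w(g_{ij})(ZU'+UZ')_{ij}^2\ge\|Z\|_F^2\quad\text{if $U'Z$ is symmetric.}
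\end{equation}

Put $s=\gamma/(4\sqrt\tau)$, so that $s^2\ge r/(p\ell)$. For every $i$, every $z\in\mathbb R^r$ and every set $J$ of at most $k$ indices,
\begin{equation}\label{rowco}
\sum_{j\notin J:\ (i,j)\ \rm good}\varphi(z'u_j)\ge c\,|z|\min(|z|,s).
\end{equation}
To see this, drop the indices in $J$, those with $(i,j)\in\Omega$, and those with $|z'u_j|>\sqrt\tau|z|$. These are at most $3k$. By (\ref{wrow}) and (\ref{few}), the remaining good indices have $\sum(z'u_j)^2\ge c|z|^2$. Each of them satisfies $\varphi(z'u_j)\ge\min(1,s/|z|)(z'u_j)^2$.

Let $\chi(t)=t^2/2$ for $t\le s$ and $\chi(t)=st-s^2/2$ for $t>s$. For $\Delta\in T$, define the convex function
\[
\mathcal H(\Delta)=\min\Big\{\sum_i\chi(|z_i|):\ \Delta=ZU'+UZ'\Big\}.
\]
For a minimizing $Z$, let $\bar Z$ have rows $\bar z_i=z_i\min(1,s/|z_i|)$, and let $\mathcal I=\{i:|z_i|>s\}$. Stationarity under $Z\mapsto Z+UM$, with $M$ skew-symmetric, shows that $U'\bar Z$ is symmetric. Put $b=s\sum_{i\in\mathcal I}|z_i|$. Then $\mathcal H(\Delta)\asymp\|\bar Z\|_F^2+b$ and $|\mathcal I|s^2\le b\le2\mathcal H(\Delta)$. We claim that
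\begin{equation}\label{coer}
\sum_{\rm good}\varphi(\Delta_{ij})\ge c\,\mathcal H(\Delta)\quad\text{whenever }\mathcal H(\Delta)\le ks^2/2 .
\end{equation}

Under that condition $|\mathcal I|\le k$. Let $\bar\Delta=\bar ZU'+U\bar Z'$. The matrix $[\bar Z]+[\bar Z]'$ vanishes on $\Omega$ and has entries at most $\gamma/2$. By (\ref{trunc}), its squared Frobenius distance from $\bar\Delta$ is at most $4\eta\|\bar Z\|_F^2$. So (\ref{wall}) yields $\sum_{\rm good}\varphi(\bar\Delta_{ij})\ge c\|\bar Z\|_F^2$. Now $\Delta_{ij}=\bar\Delta_{ij}$ for $i,j\notin\mathcal I$, and the other entries of $\bar\Delta$ have total squared size at most $4|\mathcal I|s^2+4\eta\|\bar Z\|_F^2$. Hence
\[
\sum_{\rm good}\varphi(\Delta_{ij})\ge c\|\bar Z\|_F^2-4b .
\]
For $i\in\mathcal I$ and $j\notin\mathcal I$, we have $\Delta_{ij}=z_i'u_j+u_i'\bar z_j$. So (\ref{rowco}) and (\ref{few}) also give
\[
\sum_{\rm good}\varphi(\Delta_{ij})\ge cb-\eta\|\bar Z\|_F^2 .
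\]
Adding a large constant multiple of the second inequality to the first proves (\ref{coer}).

\paragraph{Step 3: the multiplier is small.} Let $\Delta=t\Delta^\natural$ with $0\le t\le1$, and let $Z$ be minimizing for $\Delta$. Since $\clip$ is monotone,
\[
\ip{\mathcal D(\Delta)}\Delta\le\ip Y\Delta=2\ip VZ\le\frac\ell{\sqrt p}\sum_i|z_i|\le\ell\sqrt{\mathcal H(\Delta)}+\frac\ell{\sqrt r}\mathcal H(\Delta).
\]
By (\ref{mono}) and (\ref{coer}), the bound $\mathcal H(\Delta)\le ks^2/2$ implies $\mathcal H(\Delta)\le\ell$. But $ks^2\ge\sqrt r/\ell$ is much larger than $\ell$. By continuity in $t$, we conclude that $\mathcal H(\Delta^\natural)\le\ell$. From now on $Z$ is minimizing for $\Delta^\natural$, so that
\[
\|\bar Z\|_F\le\ell,\qquad\gamma\sqrt{|\mathcal I|}\le\ell/\sqrt p .
\]

\paragraph{Step 4: the multiplier is spread over the rows.} Let $\tilde Y_{ij}=\clip(\Lambda_{ij}+z_i'u_j)-\clip(\Lambda_{ij})$ off $\Omega$, and zero on $\Omega$. Row $i$ of $Y-\tilde Y$ has norm at most $|\bar Zu_i|+2\gamma\sqrt{|\mathcal I|}$. By (\ref{rowco}), $\sum_j\tilde Y_{ij}z_i'u_j\ge c|z_i||\bar z_i|$. On the other hand, $\sum_jY_{ij}z_i'u_j\le|z_i|\,\row V$. Therefore
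\[
|\bar z_i|\le C|\bar Zu_i|+\ell/\sqrt p .
\]
Row $i$ of $\tilde Y$ has norm at most $\min(|z_i|,2\gamma\sqrt p)\le\ell|\bar z_i|$. So row $i$ of $Y$ has norm at most $\ell(|\bar Zu_i|+p^{-1/2})$.

Let $\mathcal E=\{i:|\bar Zu_i|^2>\tau\|\bar Z\|_F^2\}$. By (\ref{few}), $|\mathcal E|<k$, and the rows of $Y$ in $\mathcal E$ have total squared norm at most $\ell(\eta+k/p)=o(1)$. For $i\notin\mathcal E$ we have $|\bar z_i|\le\ell/\sqrt p<s$, so $z_i=\bar z_i$.

Let $Z_1$ be $Z$ with the rows in $\mathcal E$ set to zero, and put $\Delta_1=Z_1U'+UZ_1'$. This matrix agrees with $\Delta^\natural$ for $i,j\notin\mathcal E$, and its other entries have total squared size $o(1)$. Thus
\[
\|Y-\mathcal D(\Delta_1)\|_F=o(1),\qquad\row{Z_1}\le\ell/\sqrt p .
\]

\paragraph{Step 5: linearization.} The matrix $\Delta_2=[Z_1]+[Z_1]'$ vanishes on $\Omega$, has entries $O(\ell/p)$, and satisfies $\|\Delta_1-\Delta_2\|_F=o(1)$. Let $M_{ij}=1\{i\ne j,\ |g_{ij}|\le t_*\}$. Outside the borderline pairs, $\mathcal D(\Delta_2)=M\circ\Delta_2$. As $\mathcal D$ is entrywise 1-Lipschitz, it follows that $\|Y-M\circ\Delta_1\|_F=o(1)$.

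Put $\pi_*=\Pr(|g_{12}|\le t_*)$. We use Schur's inequality $\|X\circ(ZU')\|\le\|X\|\,\row Z\,\row U$ and Lemma \ref{kern} with $q=2$:
\[
\|M\circ\Delta_1-\pi_*\Delta_1\|\le\ell\,(pr^{-2/3}+p^{2/3})\sqrt r/p=o(1).
\]
Since $Q\Delta_1Q=0$, we obtain $\|QYQ\|=o(1)$. This proves (\ref{key}).

\paragraph{Step 6: conclusion.} We always have $\|\gamma A-\Psi_\Omega\|\le2\gamma d$. So (\ref{key}) and Lemma \ref{cert}(b) prove (i).

For (ii), consider the graph of the pairs with $g_{ij}\le-2t_*$. On its edges $\Psi_{ij}=-\gamma$. All its degrees are $(q_*+o(1))p$, where $q_*=\Pr(\xi\le-2t_*)>0$. Keep each edge independently with probability $(1-\varepsilon/4)d/(q_*p)$. As $d/\log p\to\infty$, some outcome has all degrees equal to $(1-\varepsilon/4+o(1))d$.

Let $A$ be its adjacency matrix, $S^*=(d+1)I+A$ and $L^*=BB'$. Then $\gamma A-\Psi_\Omega=2\gamma A$. The unit vector $e=\mathbf1/\sqrt p$ has $|Pe|=o(1)$, because $E|Pe|^2=r/p$. By (\ref{key}),
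\[
\lambda_{\max}(Q\Rb Q)\ge2\gamma\,e'Ae-o(1)\ge(1+\varepsilon)(1-\varepsilon/4)-o(1)>1 .
\]
Lemma \ref{cert}(c) completes the proof. \qed

\subsection{Proof of Corollaries \ref{C1} and \ref{C2}}

The general statements of Corollary \ref{C1} follow from Theorems \ref{Talg} and \ref{Tpar} and from (\ref{orders}). If $r/\log p\to\infty$, then $|b_i|^2\sim r$ and $b_i'b_j=o(r)$ uniformly over $i\ne j$. Hence $h\sim\gamma_1\sim r/p$.

If $r/\log p\to0$, then $\max_i|b_i|^2\sim2\log p$. The two largest first coordinates of the $b_i$ are both asymptotic to $\sqrt{2\log p}$, so those two rows are asymptotically parallel. Hence $h\sim2\log p/p$ and $\gamma_1\sim2h$.

For Corollary \ref{C2}, Lemma \ref{stab} shows that both errors are $O_P(\psi)=o_P(\sqrt\psi)$. With probability tending to one, the second thresholding removes exactly the false eigenvalues and the false links. \qed

\end{document}
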